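# The Power and Limits of Adaptive Thresholds in Multiwinner Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee of $k$ out of $m$ candidates is to be chosen for voters who have unit-sum utilities and evaluate committees by a normalized monotone symmetric norm. Latifian, Nilipour and Voudouris showed that approval sets at $t$ fixed thresholds give deterministic distortion $O(m^{1/t})$, and asked whether adaptive or voter-specific thresholds can do better. We study this question for thresholds chosen without randomization. The answer depends on $Q=mL/k$, where $L$ is the norm of a vector of $k$ ones.

Our main bounds concern *sequential* rules, which finish questioning one voter before turning to the next. For best-representative utility, every fixed $t$ and every $k\le m/2$, we determine the optimal distortion of deterministic and of randomized sequential rules up to constant factors. As $k$ grows, the deterministic distortion descends through $t$ plateaus from $m^{1/t}$ to $m^{1/(2^t-1)}$. For every norm, fixed $t\ge2$ and $k\le\sqrt m$, the optimal distortion of deterministic sequential rules is $\Theta(\min\{m^{1/t},Q^{1/(t-1)}\})$. For fixed $t$ and $k$, even unrestricted adaptivity improves on fixed thresholds by at most a constant factor.

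## 1 Introduction

A rule that selects a committee rarely knows the exact utilities of the voters. The cost of this ignorance is measured by the *distortion*, the worst-case ratio between the optimal social welfare and the welfare that the rule obtains [4, 13]. One way to reduce it is to name a utility threshold and ask a voter which candidates reach it.

Latifian, Nilipour and Voudouris [8] analyzed such *threshold approvals* for $m$ candidates, committees of size $k$, and committee utilities given by a symmetric norm. With $t$ thresholds that are fixed in advance and shared by all voters, they obtained distortion $2(2m)^{1/t}$ deterministically and $2\min\{m^{1/(t+1)},m/k\}$ with randomization. They proved that both bounds are asymptotically tight for constant $k$, and for best-representative utility with any $k\le m/2$. Their deterministic bound depends on neither the committee size nor the norm. They closed by asking, among other things, whether adaptive or voter-specific thresholds improve the tradeoff.

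There is a reason to expect an improvement that is specific to committees. A random committee contains a voter's favorite candidate with probability $k/m$. If she cares only about her best representative, utilities below $k/m$ times her highest utility can therefore be ignored. Fixed thresholds cannot exploit this, because the relevant range of utilities differs from voter to voter. An adaptive rule can search for the range, but it pays for the search and for the measurement out of the same $t$ thresholds. We ask *how much adaptivity gains, and for which committee sizes and norms*.

### 1.1 Our Contribution

As in [8], randomization is allowed only in the final choice of the committee. An *adaptive* rule may choose each threshold from all answers received so far. It is *sequential* if it finishes with one voter before turning to the next. This covers, for example, any online questionnaire whose next question depends on the voter's earlier answers.

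Let $L$ be the norm of a vector of $k$ ones, and put

$$Q=\frac{mL}{k}.$$

Thus $Q=m$ for additive utility, $Q=m/k^{1-1/p}$ for $\ell_p$ utility, and $Q=m/k$ for best-representative utility. For $1\le w\le t$ and $\sigma\in\{0,1\}$, define

$$N_w=(w+1)2^{t-w}-1,\qquad \Delta_\sigma=\max_{1\le w\le t}\ \min\left\{Q^{1/(w-1)},\ m^{1/(N_w+\sigma)}\right\},$$

with the convention $Q^{1/0}=\infty$. The asymptotic distortion bounds in this overview are for fixed $t$. The theorems state the dependence on $t$, which is polynomial.

In Section 3 we give sequential rules with deterministic distortion at most $4\Delta_0$ and randomized distortion at most $2\min\{\Delta_1,m/k\}$, for every norm and every $k$.

Our main results are matching lower bounds. In Section 4 we show that, for every norm, $t\ge2$ and $k\le\sqrt m$, the optimal distortion of deterministic sequential rules is

$$\Theta\left(\min\{m^{1/t},\,Q^{1/(t-1)}\}\right).$$

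We also prove lower bounds for unrestricted adaptive rules. They show that the bounds of [8] remain optimal for constant $k$, and for additive utility with $k\le m^{1-\gamma}$ for any fixed $\gamma>0$.

In Section 5 we show that both of our upper bounds are optimal among sequential rules for best-representative utility and all $k\le m/2$. For example, three fixed thresholds give deterministic distortion $\Theta(m^{1/3})$ throughout this range [8]. With three sequentially chosen thresholds, the optimum is as follows.

| Committee size | Optimal deterministic distortion |
|---|---|
| $1\le k\le m^{1/3}$ | $\Theta(m^{1/3})$ |
| $m^{1/3}\le k\le m^{3/5}$ | $\Theta(\sqrt{m/k})$ |
| $m^{3/5}\le k\le m^{4/5}$ | $\Theta(m^{1/5})$ |
| $m^{4/5}\le k\le m^{6/7}$ | $\Theta(m/k)$ |
| $m^{6/7}\le k\le m/2$ | $\Theta(m^{1/7})$ |

For the same utility with $k\le m/2$ and $k=\Omega(m)$, deterministic sequential rules need $(1+o(1))\log_2\log_2m$ thresholds for constant distortion, and this many suffice. Fixed thresholds require $\Theta(\log m)$. The gain comes from reacting to a voter's own answers: for this utility and $k\le m/2$, voter-specific thresholds that do not react to them leave the exponents of [8] unchanged.

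### 1.2 Related Work

Multiple common thresholds were studied for matching by Latifian and Voudouris [9] and for committees in [8]. From these papers we take virtual utilities, the comparison with a uniformly random outcome, and the idea of hiding utility between two thresholds. Their lower bounds construct an instance after inspecting the thresholds, so they do not apply to adaptive rules. Randomly drawn thresholds [5, 6] can give much smaller distortion, and our lower bounds do not cover them.

Adaptive elicitation has mostly been studied as a supplement to rankings. Amanatidis et al. [1] query each voter's highest value and place geometric thresholds below it. Our rules follow this idea, but have neither rankings nor value queries available. Lower bounds built from more layers of values than there are queries appear in [1, 2], and we use that device in Section 4.3. Recently, Amanatidis, Filos-Ratsikas and Voudouris [3] showed that $O(\log m)$ value queries per voter give constant distortion for a single winner. Ma, Menon and Larson [10] study adaptive and non-adaptive threshold queries about single items in matching.

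Mandal et al. [11, 12] count bits rather than thresholds. The ratio $m/k$ also appears in their bounds for committees [12]. Our reduction from many voters to one uses the multiplicative-weights method [7].

## 2 Model

We write $[r]=\{1,\dots,r\}$.

### 2.1 Utilities and Committee Welfare

There are $n$ voters and a set $\mathcal C$ of $m\ge2$ candidates. Voter $i$ has a non-negative utility vector $u_i\in\mathbb R^{\mathcal C}$ whose entries sum to $1$. A *committee* is a set of $k$ candidates. For a vector $y$ and a set $A$, let $y^A$ agree with $y$ on $A$ and vanish elsewhere, and let $\mathbf 1_A$ be the indicator vector of $A$.

We fix a norm $\|\cdot\|$ that is invariant under permutations of the coordinates, is monotone on non-negative vectors, and equals $1$ on the standard basis vectors. The welfare of a committee $W$ is

$$\mathrm{SW}(W)=\sum_{i}\|u_i^W\|,$$

and $s^*$ denotes the largest welfare of any committee. *Additive* utility corresponds to the $\ell_1$ norm and *best-representative* utility to the $\ell_\infty$ norm.

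For an integer $0\le j\le m$, let $L(j)$ be the norm of an indicator vector with $j$ ones. Extend this function to $[0,m]$ by linear interpolation. We abbreviate $L=L(k)$, so that $m/k\le Q\le m$. Throughout, $W_r$ is a uniformly random committee. The next lemma rests on the averaging argument of [8, Lemma 3.3].

**Lemma 2.1.** *(a) We have $L(x)=x$ on $[0,1]$. For all $x\in(0,m]$ and $z\in[0,m]$,*

$$\min\{1,z/x\}\,L(x)\le L(z)\le\max\{1,z/x\}\,L(x).\tag{1}$$

*(b) Every non-negative vector $y$ satisfies*

$$\mathbb E\|y^{W_r}\|\ge\max\left\{\frac Lm\|y\|_1,\ \frac km\|y\|_\infty\right\}.$$

*Proof.* Let $y\ge0$ be supported within a set of $j$ coordinates. Averaging $y$ over the permutations of these coordinates gives $\|y\|\ge\frac{L(j)}j\|y\|_1$.

For an indicator vector with $j-1$ ones, this says $jL(j-1)-(j-1)L(j)\ge0$. The left side is the intercept of the affine piece of $L(\cdot)$ on $[j-1,j]$, so $L(x)/x$ is non-increasing. Also, $L(x)$ is non-decreasing, with $L(0)=0$ and $L(1)=1$. This proves (a).

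For the first bound in (b), apply the averaging inequality to $y^{W_r}$ and use $\mathbb E\|y^{W_r}\|_1=\frac km\|y\|_1$. For the second, note that $W_r$ contains a given largest coordinate of $y$ with probability $k/m$. ∎

### 2.2 Elicitation, Committee Rules and Distortion

When voter $i$ is asked a threshold $\tau\in(0,1]$, she answers with the set $\{c:u_i(c)\ge\tau\}$. A rule knows $n$, $m$, $k$ and the norm, and asks every voter at most $t$ thresholds. We consider three classes of rules, each contained in the previous one.

- An **adaptive** rule chooses the next voter and threshold as a deterministic function of all previous answers.
- A **sequential** rule is an adaptive rule that never returns to a voter after questioning another one.
- A **one-shot** rule is a sequential rule that fixes all thresholds of a voter before hearing any of her answers. They may depend on her identity and on the answers of earlier voters.

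The rules of [8] are one-shot. After the questions, a *deterministic* rule outputs a committee $W$ and a *randomized* rule outputs a lottery over committees. The distortion is the supremum of $s^*/\mathbb E[\mathrm{SW}(W)]$ over all $n$ and all utility profiles.

In lower bounds we assume without loss of generality that every voter is asked exactly $t$ times, and that the rule is defined on every sequence of answers. The symbol $c_0$ denotes a sufficiently small positive absolute constant.

## 3 Upper Bounds

Both rules approximately locate a voter's highest utility and ask $w$ consecutive geometric thresholds starting there. The questions are ordered so that the end of the search also serves as part of the measurement.

### 3.1 Virtual Utilities and Preliminary Bounds

Fix $w\in[t]$ and $\delta>1$. Write $N=N_w$ and $\tau_j=\delta^{-j}$. Let $j_i$ be the least $j\in[N]$ with $\tau_j\le\|u_i\|_\infty$, or $N+1$ if there is none. For $j\in[N]$, voter $i$ gives a non-empty answer to $\tau_j$ exactly when $j\ge j_i$.

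**Algorithm 1** (questions for voter $i$).

1. Split $[N+1]$ into $2^{t-w}$ blocks of $w+1$ consecutive indices. By binary search on the last indices of the blocks, find the block $\{J-w,\dots,J\}$ that contains $j_i$.
2. Ask $\tau_{J-1},\tau_{J-2},\dots,\tau_{J-w}$ in this order, stopping at the first empty answer. This determines $j_i$.
3. Ask every $\tau_j$ with $j_i\le j\le\min\{j_i+w-1,N\}$ that has not been asked yet.

**Lemma 3.1.** *Algorithm 1 asks at most $t$ thresholds.*

*Proof.* Step 1 asks $t-w$ thresholds, and $\tau_J$ is among them if $J\le N$. If $j_i=J-w$, then Step 2 asks $w$ thresholds and Step 3 asks none. Otherwise, Step 2 stops at index $j_i-1$, after $J-j_i+1$ questions. Step 3 then needs only indices above $J$, of which there are at most $j_i+w-1-J$. These two numbers sum to $w$. ∎

The *virtual utility* $u_i'(c)$ is the largest threshold at which voter $i$ approved $c$, or $0$ if there is none. Clearly $u_i'\le u_i$. Let $W_d$ be a committee maximizing $\mathrm{VSW}(W)=\sum_i\|(u_i')^W\|$, and put $z_i=\tau_{\min\{j_i+w-1,N\}}$.

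**Lemma 3.2.** *If $u_i(c)\ge z_i$, then $u_i(c)\le\delta u_i'(c)$. Consequently,*

$$s^*\le\delta\,\mathrm{VSW}(W_d)+\sum_i z_iL.\tag{2}$$

*Moreover, if $\delta^w\ge Q$ and $z_i>\tau_N$, then*

$$z_iL\le\delta\,\mathbb E\|(u_i')^{W_r}\|.\tag{3}$$

*Proof.* Suppose $u_i(c)\ge z_i$, and let $j\in[N]$ be the least index with $u_i(c)\ge\tau_j$. This index is in the range of Step 3, so $\tau_j$ was asked. Hence $u_i(c)\le\tau_{j-1}\le\delta u_i'(c)$.

It follows that $u_i^W\le\delta(u_i')^W+z_i\mathbf 1_W$ for every committee $W$. Taking norms and summing over the voters gives (2).

If $z_i>\tau_N$, then $z_i=\delta^{1-w}\tau_{j_i}$ and $\|u_i'\|_\infty\ge\tau_{j_i}$. Therefore $z_iL\le\delta\tau_{j_i}L/Q=\delta\tau_{j_i}k/m$, and Lemma 2.1(b) gives (3). ∎

### 3.2 Deterministic Rule

The deterministic rule runs Algorithm 1 for every voter and returns $W_d$.

**Theorem 3.3.** *For every norm, $k\in[m]$ and $w\in[t]$, the rule with $\delta=\max\{Q^{1/w},(2m)^{1/N_w}\}$ has distortion at most $2\delta$. For a suitable $w$, this is at most $4\Delta_0$.*

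*Proof.* We first show that (3) also holds when $z_i=\tau_N$. In that case $z_i\le1/(2m)$, so the candidates with utility at least $z_i$ have total utility at least $1/2$. By Lemma 3.2, $\|u_i'\|_1\ge1/(2\delta)$. Lemma 2.1(b) now gives $\delta\,\mathbb E\|(u_i')^{W_r}\|\ge L/(2m)\ge z_iL$.

Substituting (3) into (2), we obtain

$$s^*\le\delta\,\mathrm{VSW}(W_d)+\delta\,\mathbb E[\mathrm{VSW}(W_r)]\le2\delta\,\mathrm{VSW}(W_d)\le2\delta\,\mathrm{SW}(W_d).$$

For the second claim, take the least $w$ with $Q^{1/w}\le m^{1/N_w}$. It exists because $N_t=t$. The parameter $w$ gives distortion at most $4m^{1/N_w}$. If $w>1$, the parameter $w-1$ gives distortion at most $4Q^{1/(w-1)}$. The smaller bound is at most $4\Delta_0$. ∎

### 3.3 Randomized Rule

As in [8], the randomized rule returns $W_d$ or $W_r$, each with probability $1/2$.

**Theorem 3.4.** *For every norm, $k\in[m]$ and $w\in[t]$, the rule with $\delta=\max\{Q^{1/w},m^{1/(N_w+1)}\}$ has distortion at most $2\delta$. Moreover, some randomized sequential rule has distortion at most $2\min\{\Delta_1,m/k\}$.*

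*Proof.* Every voter satisfies $z_iL\le\delta\,\mathbb E\|u_i^{W_r}\|$. If $z_i>\tau_N$, this follows from (3). If $z_i=\tau_N$, it follows from $\tau_N\le\delta/m$ and Lemma 2.1(b). Hence (2) gives $s^*\le\delta\,\mathrm{SW}(W_d)+\delta\,\mathbb E[\mathrm{SW}(W_r)]$, which is the first claim.

The rule of [8, Theorem 3.7] is also available, with distortion at most $2\min\{m^{1/(t+1)},m/k\}$. Take the least $w$ such that $w=t$ or $Q^{1/w}\le m^{1/(N_w+1)}$. Then distortion $2m^{1/(N_w+1)}$ is achievable, by the rule of [8] if $w=t$ and by ours otherwise. If $w>1$, the parameter $w-1$ achieves $2Q^{1/(w-1)}$. The best of these rules and the rule of [8] meets the stated bound. ∎

### 3.4 Consequences and Special Cases

For $t\ge2$, the choice $w=t-1$ in Theorem 3.3 gives distortion at most

$$4\max\{Q^{1/(t-1)},\,m^{1/(2t-1)}\}.\tag{4}$$

For fixed $t$, this is $o(m^{1/t})$ whenever $Q=o(m^{1-1/t})$. The choice $w=\max\{1,\lceil\log_2Q\rceil\}$ and $t=w+\lceil\log_2\log_2(2m)\rceil$ makes $\delta\le2$, which gives the following.

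**Corollary 3.5.** *For every norm and every $k$, a deterministic sequential rule achieves distortion at most $4$ with at most $\log_2Q+\log_2\log_2(2m)+2$ thresholds per voter.*

## 4 Lower Bounds

The adversary answers according to a *reference vector* and fixes the true utilities only at the end. The reference vector has $w$ geometrically spaced values. If no threshold falls in the interval just above one of them, the adversary can hide high utilities there. Our tight bounds need more than this: we show that the rule can still fail when it places *exactly one* threshold in each of these intervals.

### 4.1 The Construction for One Voter

Assume $m\ge2(t+1)$, and set

$$\varepsilon=\frac2{t^2+t+2},\qquad b=\frac{10}m.$$

**Ladders.** A *ladder* with $w$ levels consists of a ratio $D\ge2$, a number $\Lambda>0$, a set $U\subseteq\mathcal C$ with $|U|\ge2k$, and integers $|U|\ge q_0\ge\dots\ge q_{w-1}\ge1$. Writing $\rho=k/|U|$ and $x_j=\rho q_j$, we require

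$$\Lambda\le D^jL(x_j)\le2\Lambda\qquad(0\le j<w).\tag{A}$$

Against randomized rules we will also need

$$\rho Dx_j\le L(x_j)\qquad(0\le j<w).\tag{B}$$

A number $v$ is an *admissible height* if

$$v\ge b\qquad\text{and}\qquad v\sum_{j=0}^{w-1}D^j\bigl(q_j+D\lceil x_j\rceil\bigr)\le\varepsilon.\tag{5}$$

If an admissible height exists, then $q_0\le\varepsilon/b\le m/20$.

**Reference vectors.** Fix an ordering of $U$. Let $A_j$ consist of its first $q_j$ members, and let $A_w=\varnothing$. For an admissible height $v$, the reference vector $f_v$ equals $vD^j$ on $A_j\setminus A_{j+1}$.

Outside $A_0$, it equals a *background* that does not depend on $v$. Choose disjoint sets $G_0,\dots,G_t\subseteq\mathcal C\setminus A_0$, each of size $a=\lfloor m/(2t+2)\rfloor$. The background is $\ell\varepsilon/a$ on $G_\ell$ and zero elsewhere. Its entries sum to $\varepsilon t(t+1)/2=1-\varepsilon$. Since $a\ge m/(4t+4)$,

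$$\frac{(t+1)\varepsilon}a\le\frac{8(t+1)^2}{(t^2+t+2)\,m}\le b.\tag{6}$$

We call the intervals $(vD^j,vD^{j+1}]$ for $0\le j<w$ the *cells*. A set $T$ of at most $t$ thresholds *fails at height $v$* if one of the following holds.

- **(I)** Some cell contains no member of $T$.
- **(II)** Every cell contains exactly one member of $T$, the interval $(v/D,v]$ contains none, and $v\ge bD$.
- **(III)** Every cell contains exactly one member of $T$, and $(0,v]$ contains none.

The committee that competes with the rule is random. Let $\pi$ be a uniformly random permutation of $U$, and let $W^*_\pi$ consist of its first $k$ members.

**Lemma 4.1.** *Suppose $T$ fails at an admissible height $v$. Then there are a level $j^*$ and a number $\theta\in[1,D]$, with $\theta=D$ in case (I), for which the following holds. For each permutation $\pi$ and committee $W$ there is a unit-sum vector $u=u_{\pi,W}$ that answers every threshold in $T$ as $f_v$ does. With $\varphi_j=|W\cap A_j|/q_j$ and $\psi=\sum_j\varphi_j$, these vectors satisfy*

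$$\mathbb E_\pi\|u^{W^*_\pi}\|\ge\tfrac12\,\theta v\Lambda\,(1-\varphi_{j^*}),\tag{7}$$

$$\mathbb E_\pi\|u^{W}\|\le\frac{\theta v}D\left(4w\Lambda+\frac{6\Lambda\psi}\rho+L\right).\tag{8}$$

*If (B) holds, then in cases (I) and (II) the vectors can be chosen independently of $W$.*

*Proof.* We lower the utilities on $A_0$, raise a few of them inside $W^*_\pi$, and then restore the unit sum.

**Lowering.** We define a vector $y$ supported on $A_0$. In case (I), let $j^*$ index a cell without a threshold, let $\theta=D$, and let $y=f_v^{A_0}$.

In the other cases, write the threshold in cell $j$ as $\theta_jvD^j$, where $1<\theta_j\le D$. Let $j^*$ maximize $\theta_j$, and put $\theta=\max\{1,\theta_{j^*}/2\}$, so that $\theta<\theta_{j^*}\le2\theta$. Let $y$ equal $v/D$ on $A_0\setminus A_1$, and $\theta_{j-1}vD^{j-1}$ on $A_j\setminus A_{j+1}$ for $j\ge1$.

In all cases, no threshold lies in $(y(c),f_v(c)]$ for any $c\in A_0$, so the answers on $A_0$ are unchanged. Also,

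$$y\le f_v\qquad\text{and}\qquad y\le\frac{2\theta v}D\sum_jD^j\mathbf 1_{A_j}.\tag{9}$$

**Raising.** Put $h=\theta vD^{j^*}$ and $x=x_{j^*}$. No threshold lies in $(vD^{j^*},h]$, and $y\ge h$ on $A_{j^*+1}$. Hence the utility of any $c\in A_{j^*}$ can be raised to $\max\{y(c),h\}$ without changing an answer.

Let $X=|W^*_\pi\cap A_{j^*}|$. Let $P$ consist of the first $\min\{X,\lceil x\rceil\}$ members of $W^*_\pi\cap A_{j^*}$ in the order $\pi$. We raise the members of $P\setminus W$. For the version that is independent of $W$, we raise all of $P$. By (5) and (9), the total utility on $A_0$ is then at most $\varepsilon$.

**Restoring the unit sum.** In cases (I) and (II), use the background outside $A_0$. The missing utility is between $0$ and $\varepsilon$. One of the $t+1$ intervals $(\ell\varepsilon/a,(\ell+1)\varepsilon/a]$, for $0\le\ell\le t$, contains no threshold. Spread the missing utility evenly over the corresponding set $G_\ell$. This changes no answer. By (6), all utilities outside $A_0$ are at most $b$, and $b\le\theta v/D$ in both cases.

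In case (III), give utility zero to $W\setminus A_0$, and spread the remaining utility evenly over $\mathcal C\setminus(A_0\cup W)$. This set has at least $9m/20$ members, so each receives at most $b\le v$. All thresholds exceed $v$, so again no answer changes.

**Proof of (7).** The variable $X$ is hypergeometric with mean $x$, so $\mathbb E X^2\le x+x^2$. Let $\bar x=\max\{1,x\}$. Since $|P|\ge\min\{X,\bar x\}$, inequality (1) and the bound $\min\{1,z\}\ge z-z^2/4$ give

$$\mathbb E\,L(|P|)\ge L(\bar x)\,\mathbb E\min\left\{1,\frac X{\bar x}\right\}\ge L(\bar x)\left(\frac x{\bar x}-\frac{x+x^2}{4\bar x^2}\right)\ge\frac{L(\bar x)\,x}{2\bar x}=\frac{L(x)}2.$$

Given its size, $P$ is a uniformly random subset of $A_{j^*}$. Thus (1) gives $\mathbb E\,L(|P\setminus W|)\ge(1-\varphi_{j^*})\,\mathbb E\,L(|P|)$. Finally, $\|u^{W^*_\pi}\|\ge hL(|P\setminus W|)$, and $hL(x)\ge\theta v\Lambda$ by (A). This proves (7).

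**Proof of (8).** By (1), $L(|W\cap A_j|)\le(1+\varphi_j/\rho)L(x_j)$. Together with (9) and (A), this yields

$$\|y^W\|\le\frac{\theta v}D\left(4w\Lambda+\frac{4\Lambda\psi}\rho\right).$$

The members of $W\setminus A_0$ contribute at most $\theta vL/D$. Raised candidates belong to $W$ only in the version that is independent of $W$. There, by (B) and (A), they add in expectation at most

$$h\,\mathbb E|P\cap W|\le h\varphi_{j^*}x\le\frac{h\psi L(x)}{\rho D}\le\frac{\theta v}D\cdot\frac{2\Lambda\psi}\rho.$$

The triangle inequality now gives (8). ∎

### 4.2 Sequential Rules

The factor $\theta v$ in Lemma 4.1 depends on the questions. A rule could try to make it large exactly for those voters who like the committee that it intends to select. The adversary prevents this by choosing the ordering of $U$ afresh for each voter. For a given ladder, put

$$R=\frac D{80w+8L/\Lambda}.$$

**Lemma 4.2.** *Fix a ladder and a sequential rule. Suppose that, whenever the rule turns to a new voter and for every ordering of $U$, there is an admissible height $v$ with the following property: if the voter answers according to $f_v$, then the thresholds she is asked fail at height $v$.*

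*If the rule is deterministic, its distortion is at least $R$. The same holds for a randomized rule if (B) holds and every failure is of type (I) or (II).*

*Proof.* Put $\eta=b\Lambda/8$, $K=1+R$, $\mu=\eta/(2K^2)$ and $n=\lceil4K^2m/\eta^2\rceil$. Number the voters in the order in which they are questioned. Once voter $i$ has answered, Lemma 4.1 will supply vectors $u_{i,\pi,W}$, and we set

$$\Gamma_i(W)=\mathbb E_\pi\left[\|u_{i,\pi,W}^{W^*_\pi}\|-R\,\|u_{i,\pi,W}^W\|\right]\in[-K,K].$$

Before voter $i$ is questioned, let $\lambda_i$ be the distribution on committees with probabilities proportional to $\exp(-\mu\sum_{i'<i}\Gamma_{i'}(W))$. Order $U$ by increasing probability of belonging to $W\sim\lambda_i$. These probabilities sum to at most $k$, so $\mathbb E_{\lambda_i}\varphi_j\le\rho\le1/2$ for every $j$.

Let voter $i$ answer according to the vector $f_v$ from the hypothesis. The quantities $v$, $\theta$ and $j^*$ do not depend on $W$, so (7) and (8) give

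$$\mathbb E_{W\sim\lambda_i}\Gamma_i(W)\ge\frac{\theta v\Lambda}4-\frac{R\theta v}D(10w\Lambda+L)=\frac{\theta v\Lambda}8\ge\eta.$$

In particular $\eta\le K$, so $\mu K\le1$. Let $\Phi_i=\sum_W\exp(-\mu\sum_{i'\le i}\Gamma_{i'}(W))$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\frac{\Phi_i}{\Phi_{i-1}}\le1-\mu\eta+\mu^2K^2=1-\frac{\eta^2}{4K^2}.$$

Hence $\Phi_n\le2^me^{-m}<1$. It follows that $\sum_i\Gamma_i(W)>0$ for *every* committee $W$.

Apply this to the committee $W$ returned by a deterministic rule. For some $\pi$, the profile $(u_{i,\pi,W})_i$ satisfies $\mathrm{SW}(W^*_\pi)>R\cdot\mathrm{SW}(W)$. This profile produces the same answers, so the rule returns $W$ on it.

For a randomized rule, use the vectors that are independent of $W$. Average the inequality $\sum_i\Gamma_i(W)>0$ over the returned lottery, and then choose $\pi$. ∎

We next construct a ladder for an arbitrary norm.

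**Lemma 4.3.** *Let $w\ge1$ and $\kappa=\varepsilon/(50w)$, and suppose that*

$$2\le D\le\kappa\min\{m/k,\ Q^{1/(w-1)},\ m^{1/w}\}.$$

*Then there is a ladder with $w$ levels, ratio $D$, $U=\mathcal C$ and $\Lambda=\kappa L$, for which the height $b$ is admissible. It satisfies (B) if $D\le Q/k$.*

*Proof.* The hypothesis implies $m\ge2k$, $m\ge2(t+1)$, $kD\le m$, $D^{w-1}\le\kappa Q$ and $D^w\le\kappa m$. Let $\xi_j$ be the least real number with $L(\xi_j)=\kappa L/D^j$. By (1),

$$\rho=\frac km\le\frac{\kappa L}{D^j}\le\xi_j\le\frac{\kappa k}{D^j}.$$

Put $q_j=\lceil\xi_j/\rho\rceil$. Then $\xi_j\le x_j\le2\xi_j$, and (A) follows from (1). Moreover,

$$D^jq_j\le2\kappa m\qquad\text{and}\qquad D^{j+1}\lceil x_j\rceil\le2\kappa kD+D^w\le3\kappa m.$$

The sum in (5) is therefore at most $5w\kappa m=\varepsilon/b$, so $b$ is admissible. Finally, $x_j\le k$ implies $L(x_j)\ge x_jL/k$, while $D\le Q/k$ implies $\rho D\le L/k$. This gives (B). ∎

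**Theorem 4.4.** *For every norm, $k\in[m]$ and $t\ge1$, every deterministic sequential rule has distortion at least*

$$c_0t^{-6}\min\{m/k,\ Q^{1/(t-1)},\ m^{1/t}\}.$$

*Proof.* Use Lemma 4.3 with $w=t$ and with $D$ equal to $\kappa$ times the displayed minimum. Note that $1/\kappa=O(t^3)$. If $D<2$, the claim holds because the distortion is at least $1$.

Otherwise, consider the height $b$, which has $t$ cells. Either some cell contains no threshold, or the $t$ thresholds lie one in each cell and none is at most $b$. So (I) or (III) always holds. Lemma 4.2 gives distortion at least $D/(80t+8/\kappa)$. ∎

**Corollary 4.5.** *Fix $t\ge2$. For every norm and $k\le\sqrt m$, the optimal distortion of deterministic sequential rules is $\Theta(\min\{m^{1/t},Q^{1/(t-1)}\})$. For $k\le m^{1-1/t}$, it is $o(m^{1/t})$ if and only if $Q=o(m^{1-1/t})$.*

*Proof.* In both ranges $m/k\ge m^{1/t}$, so the term $m/k$ can be dropped from Theorem 4.4. The upper bounds follow from (4) and from Theorem 3.3 with $w=t$. For the first claim, note that $Q\ge\sqrt m$, so the maximum in (4) is $Q^{1/(t-1)}$. ∎

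### 4.3 Unrestricted Adaptive Rules

We now allow the rule to move freely between voters. With one more level, the adversary can use the same answers against every rule.

**Theorem 4.6.** *For every norm, $k\in[m]$ and $t\ge1$, every deterministic adaptive rule has distortion at least*

$$c_0t^{-6}\min\{m/k,\ Q^{1/t},\ m^{1/(t+1)}\}.$$

*The same bound holds for randomized adaptive rules with $m/k$ replaced by $Q/k$.*

*Proof.* Use Lemma 4.3 with $w=t+1$ and with $D$ equal to $\kappa$ times the relevant minimum. As before, we may assume $D\ge2$. Then $w\rho\le w\kappa/2\le1/2$.

Take $m$ voters whose orderings are the cyclic shifts of one ordering of $\mathcal C$. Each answers according to her own reference vector $f_b$. There are more cells than thresholds, so (I) holds for every voter, and $\theta=D$.

For any committee $W$, the average of $\varphi_j$ over the voters is exactly $\rho$. The average of $\psi$ is thus $w\rho$, and the average of $\varphi_{j^*}$ is at most $1/2$ because $\varphi_{j^*}\le\psi$. Consequently, the left side of (7) averages to at least $Db\Lambda/4$, and the left side of (8) averages to at most $b(10w\Lambda+L)$.

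In the notation of Lemma 4.2, this means $\sum_i\Gamma_i(W)>0$ for all $W$. As in that proof, the distortion is at least $R=D/(80w+8/\kappa)$. ∎

The deterministic bound has the same order as that of Theorem 4.4 with $t+1$ thresholds. So for fixed $t$ and $k\le\sqrt m$, moving freely between voters is worth at most one extra threshold to a deterministic rule, up to constant factors. When $L=\Theta(k)$, the next theorem shows that it is worth only a constant factor.

**Theorem 4.7.** *For every $\gamma\in(0,1]$ there is $c_\gamma>0$ such that, for every norm, $t\ge1$ and $k\le m^{1-\gamma}$, every deterministic adaptive rule has distortion at least*

$$\frac{c_\gamma}t\cdot\frac Lk\cdot m^{1/t}.$$

*Proof.* Let $g=\lceil8/\gamma\rceil$ and $D=\lfloor(m/g)^{1/t}\rfloor$. We may assume $D\ge(t+1)g$ and $m^{\gamma/2}\ge4$, since otherwise the bound is at most $1$ for small enough $c_\gamma$.

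Take one voter for each ordering of $\mathcal C$. For $0\le j\le t$, let $B_j$ consist of her first $gD^j$ candidates, and let $B_{-1}=\varnothing$. She answers according to the vector $f$ that equals $D^{-j-1}$ on $B_j\setminus B_{j-1}$ and vanishes outside $B_t$. We have $\|f\|_1\le(t+1)g/D\le1$.

Let $W$ be the selected committee. Call a voter *exceptional* if more than half of one of her sets $B_j$ lies in $W$. For a uniformly random set of size $q\ge g$, this has probability at most

$$2^q(k/m)^{q/2}\le(4k/m)^{g/2}\le m^{-2}.$$

So the fraction of exceptional voters is at most $(t+1)/m^2$.

For each voter, some interval $(D^{-j-1},D^{-j}]$ with $0\le j\le t$ contains none of her thresholds. The utility of any $c\in B_j$ can thus be raised to any value up to $\max\{f(c),D^{-j}\}$ without changing her answers. If she is not exceptional, raising all of $B_j\setminus W$ fully would give total utility at least $g/2\ge1$. We raise these candidates just enough to reach total utility $1$. For an exceptional voter we do the same with all of $B_j$.

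Non-exceptional voters keep the values of $f$ on $W$. Since $\|\cdot\|\le\|\cdot\|_1$,

$$\frac{\mathrm{SW}(W)}n\le\frac km\cdot\frac{(t+1)g}D+\frac{t+1}{m^2}\le\frac{2(t+1)gk}{mD}.$$

By Lemma 2.1(b), $s^*\ge nL/m$. The claim follows because $D\ge m^{1/t}/(2g)$. ∎

Combining Theorems 4.6 and 4.7 with the upper bounds of [8] gives the following.

**Corollary 4.8.** *Fix $t$. Suppose that $k$ is constant, or that utility is additive and $k\le m^{1-\gamma}$ for a fixed $\gamma>0$. Then the optimal distortion of adaptive rules is $\Theta(m^{1/t})$ in the deterministic case and $\Theta(\min\{m^{1/(t+1)},m/k\})$ in the randomized case.*

## 5 Best-Representative Utility

In this section the norm is $\ell_\infty$, so $L=1$ and $Q=m/k$. For this norm, one ladder is admissible at many heights. The adversary can therefore make the rule spend $t-w$ thresholds on finding the height.

### 5.1 Sequential Rules

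**Theorem 5.1.** *For best-representative utility, $1\le k\le m/2$ and $t\ge1$:*

1. *The optimal distortion of deterministic sequential rules lies between $c_0t^{-4}\Delta_0$ and $4\Delta_0$.*
2. *The optimal distortion of randomized sequential rules lies between $c_0t^{-4}\min\{\Delta_1,m/k\}$ and $2\min\{\Delta_1,m/k\}$.*

*Proof.* The upper bounds are Theorems 3.3 and 3.4. For the lower bounds, let $\sigma=0$ for deterministic rules and $\sigma=1$ for randomized rules. Fix $w\in[t]$, and put

$$d=\max\{w-1,\sigma\},\qquad H=\min\{Q^{1/d},\,m^{1/(N_w+\sigma)}\}.$$

The maximum of $H$ over $w$ is $\Delta_0$ when $\sigma=0$, and $\min\{\Delta_1,m/k\}$ when $\sigma=1$. It therefore suffices to prove a lower bound of $c_0t^{-4}H$.

Let $\kappa=\varepsilon/(20w)$ and $D=\lfloor\kappa H\rfloor$. The claim is trivial if $D<2$, so assume $D\ge2$. This also implies $m\ge2(t+1)$.

**The ladder.** Choose $U$ with $|U|=2kD^d$. This is possible because $k\le m/2$ when $d=0$, and $D^d\le Q/2$ when $d\ge1$. Put $q_j=D^{d-j}$. Then $x_j=D^{-j}/2$, so (A) holds with $\Lambda=1/2$. If $\sigma=1$, then $\rho D\le1$, so (B) holds as well.

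The sum in (5) is at most $2wD^w$. Consider the heights

$$v_\beta=bD^{\beta(w+1)+\sigma},\qquad0\le\beta<2^{t-w}.$$

They are all admissible, because

$$2wD^wv_\beta\le2wbD^{N_w+\sigma}\le20w\kappa=\varepsilon.$$

**Hiding the height.** Fix a voter and an ordering of $U$. Associate with $\beta$ the interval $Z_\beta=(v_\beta/D,\,v_\beta D^w]$. These intervals are disjoint and consecutive.

If a threshold $\tau$ lies below $Z_\beta$, then $f_{v_\beta}$ approves all of $A_0$. If it lies above $Z_\beta$, then $f_{v_\beta}$ approves no member of $A_0$. The background does not depend on $\beta$. So two reference vectors give the same answer to $\tau$ whenever their intervals lie on the same side of $\tau$.

The adversary maintains a range of consecutive indices $\beta$, initially all $2^{t-w}$ of them. At each of the first $t-w$ questions, it splits the range into two equal halves. Let $z$ be the boundary between the intervals of the two halves. If the threshold is at most $z$, the adversary keeps the upper half, and otherwise it keeps the lower half. All remaining reference vectors agree on the answer, and the voter gives that answer.

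After these questions a single index $\beta$ remains. All answers so far agree with $f_{v_\beta}$, and no threshold so far lies in $Z_\beta$. The voter answers the last $w$ questions according to $f_{v_\beta}$ as well.

**The thresholds fail.** If some cell at height $v_\beta$ contains no threshold, then (I) holds. Otherwise, the last $w$ thresholds lie one in each cell, and $(v_\beta/D,v_\beta]$ contains no threshold. There are two cases.

- If $\beta\ge1$ or $\sigma=1$, then $v_\beta\ge bD$, and (II) holds.
- If $\beta=\sigma=0$, then the adversary always kept the lower half. The first $t-w$ thresholds thus lie above $Z_0$, and (III) holds.

Type (III) arises only for deterministic rules. Lemma 4.2 therefore gives distortion at least $D/(80w+16)$ for both kinds of rules. Since $D\ge\kappa H/2$, this is at least $c_0t^{-4}H$. ∎

**Corollary 5.2.** *Consider best-representative utility with $k\le m/2$ and $k=\Omega(m)$. For fixed $t$, the optimal distortion of deterministic sequential rules is $\Theta(m^{1/(2^t-1)})$. For such rules to achieve constant distortion, $(1+o(1))\log_2\log_2m$ thresholds are necessary and sufficient.*

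*Proof.* Since $Q=O(1)$, the term $w=1$ determines $\Delta_0$ up to a constant factor, and $N_1=2^t-1$. This proves the first claim. Constant distortion requires $m^{1/2^t}=O(t^4)$, and hence $t\ge(1-o(1))\log_2\log_2m$. Corollary 3.5 gives the matching upper bound. ∎

### 5.2 One-Shot Rules

We finish by showing that the improved exponents require reacting to a voter's own answers.

**Theorem 5.3.** *For best-representative utility, $1\le k\le m/2$ and $t\ge1$, every deterministic one-shot rule has distortion at least $c_0t^{-2}m^{1/t}$. Every randomized one-shot rule has distortion at least $c_0t^{-2}\min\{m^{1/(t+1)},m/k\}$.*

*Proof.* Define $\sigma$ as before. Use the ladder from the proof of Theorem 5.1 with $w=1$ and $d=\sigma$, but with

$$D=\left\lfloor\frac\varepsilon{20}\min\{Q^{1/\sigma},\,m^{1/(t+\sigma)}\}\right\rfloor.$$

We may assume $D\ge2$. The heights $bD^\ell$ for $0\le\ell<t+\sigma$ are admissible, because $2bD^{t+\sigma}\le\varepsilon$. Each has a single cell, and these $t+\sigma$ cells are disjoint.

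The thresholds of a voter are fixed before she answers. If one of the cells contains none of them, then (I) holds at the corresponding height. Otherwise $\sigma=0$ and the $t$ thresholds lie one in each cell, so (III) holds at height $b$. Lemma 4.2 gives distortion at least $D/96$. ∎

## 6 Conclusion and Open Problems

The quantity $L$ cancels from the upper bounds of [8], but it matters once thresholds are chosen adaptively. A rule then needs to measure only a range of utilities of ratio $Q=mL/k$ for each voter. For fixed $t$, our rules are optimal up to constant factors among sequential rules in two settings: best-representative utility with $k\le m/2$, and deterministic selection under any norm with $k\le\sqrt m$.

Several questions remain. For general norms, our deterministic bounds need not match when $k>\sqrt m$, and our randomized bounds need not match when $k$ grows. We have no nontrivial lower bounds for $k>m/2$. We also do not know whether returning to earlier voters ever lowers the exponent, although Theorem 4.6 limits the possible gain. Finally, our lower bounds lose factors polynomial in $t$. Removing them would help to determine how many adaptive thresholds are needed for constant distortion at intermediate committee sizes.
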